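# One Softmax Head Is Worth Two Convex Heads: The exact expressive power of convexified transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen, Neyshabur and Mehta (2022) convexify the training of a transformer block by replacing its softmax weights with trainable points of the simplex that do not depend on the input. We determine how much expressive power this costs. For sums of one-layer blocks with positional codes, $h$ softmax heads per block approximate exactly the same functions as $2h$ convex heads per block. This holds with no restriction on the head dimension or on the network that follows the heads. For Gaussian tokens we then compute the approximation error exactly. In high dimension, the fraction of a dense degree-$k$ neuron that $h$ softmax heads capture is the probability that a random permutation of length $k$ has no decreasing subsequence longer than $2h$. Hence the critical number of heads is $\sqrt k$, with a Tracy–Widom transition, and dense ReLU networks are approximated at the sharp, dimension-free rate $h^{-3/2}$. We also find the optimal exponent of the number of neurons, and we show that the gated convex program of Ergen et al. lies strictly between one and two convex heads.

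## 1 Introduction

Self-attention mixes tokens with weights computed from the tokens themselves (Vaswani et al., 2017). Architectures with input-independent mixing can nevertheless be competitive (Tolstikhin et al., 2021), and they are easier to analyze. Ergen et al. (2022) take the mixing weights to be free points of the simplex. They derive convex training programs for this *convex attention*, with and without a Fully Connected Network (FCN). Their substitution can reproduce softmax on any one input, but the same weights must then serve all inputs. This raises a question that, to our knowledge, has not been studied: **how many convex heads replace one softmax head?**

One line of research proves lower bounds on head counts. Amsel et al. (2024) show that many low-rank heads are needed to imitate one full-rank head. Yu et al. (2025) show that too few heads force a large FCN when weights are bounded. Hsu (2026) trades heads against the degree of a rational post-processing map, and Rajaraman et al. (2026) treat attention-only models on Boolean inputs. These bounds restrict what follows the attention layer. Some restriction is needed if tokens may first be re-encoded nonlinearly, since one head is then universal (Kajitsuka and Sato, 2023; Yu et al., 2025). We keep the model of Ergen et al., in which attention acts directly on real tokens. In this model we can leave the post-processing unrestricted and still obtain exact answers.

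Our tools come from other areas. The Fourier method for spans of ridge functions goes back to Vostrecov and Kreines (1961) and Lin and Pinkus (1993). The description of polynomials on low-rank matrices by Young diagrams is classical (De Concini et al., 1980). The link between rank and decreasing subsequences is used in quantum rank testing by O'Donnell and Wright (2015), and its limit law is due to Baik et al. (1999). Our width bounds combine sampling (Barron, 1993) with a matricization argument (Cohen et al., 2016). They give a staircase resembling that of Ghorbani et al. (2021) for linearized networks.

### 1.1 Contributions

- We prove that $h$ softmax heads and $2h$ convex heads generate the same closed space of functions (Theorem 1). This space contains all continuous functions exactly when $2h\ge\min(n,d)$, for $n$ tokens of dimension $d$.
- We place attention-only softmax networks and the gated convex program in the same hierarchy (Proposition 1 and Theorem 2).
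- We give an exact formula for the error of approximating a dense neuron (Theorem 3), and derive sharp thresholds and rates from it.
- We give bounds at finite width that match in the high-dimensional limit and are the same for both kinds of attention (Theorem 4).

### 1.2 Notations

The matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and $\Delta\subset\mathbb R^n$ is the unit simplex. We write $\langle W,X\rangle=\operatorname{trace}(W^\top X)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The orthonormal Hermite polynomials are $H_k$. A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ has size $|\lambda|$ and $\ell(\lambda)$ nonzero parts. Finally, $L_k$ is the length of the longest decreasing subsequence of a uniformly random permutation of length $k$, with $L_0=0$.

## 2 Softmax and convex transformer networks

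The input is a pair $(x_0,X)$, and a scalar output is read at the token $x_0\in\mathbb R^d$. This token may be part of the data or a constant classification token. We append one-hot positional codes to all tokens. A **softmax head** then has the form

$$
o=\sum_{a=0}^n p_a\,(Vx_a+c_a),\qquad p_a\propto\exp\big((Ax_0+q)^\top x_a+u_a^\top x_0+b_a\big),\qquad \sum_{a=0}^np_a=1. \tag{1}
$$

All parameters are free, as is the dimension of $o$. A **convex head** is $o=X^\top w$ with a trainable $w\in\Delta$.

A **block** is a function $F(x_0,o_1,\dots,o_h)$ of the residual input and the heads. We allow any Borel function $F$, so FCNs of every width and depth are covered. A **network** is a finite sum of blocks, each with its own heads. As in convex reformulations, the number of summands is unrestricted. For instance, the model $\sum_j\sigma(w_{1j}^\top Xw_{2j})w_{3j}$ is a network with one convex head per block.

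We measure approximation in a space $\mathcal B$, which is one of the following:

- $C(\Omega)$, for a compact set $\Omega$ of inputs;
- $L^2(\mu)$, for a probability measure with $\int e^{t\|z\|}d\mu(z)<\infty$ for all $t$.

Let $\mathcal S_h$ be the closed linear span of the blocks in $\mathcal B$ with $h$ softmax heads. Let $\mathcal C_r$ be the corresponding space for $r$ convex heads. Restricting $F$ to single ReLU neurons with biases changes neither space (Lemma 3).

## 3 Softmax heads versus convex heads

### 3.1 Attention networks with FCN layers

We begin with the familiar linearization of softmax at small scores. It shows that one head can carry two linear measurements, one through its values and one through its scores.

**Lemma 1.** *Let $w\in\Delta$ have positive entries, and let $\beta\in\mathbb R^n$ and $v,q\in\mathbb R^d$. There are scalar softmax heads $o_\tau$ and a vector $\xi$ such that, pointwise as $\tau\to0$,*

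$$o_\tau+\xi^\top x_0\to w^\top Xv+\beta^\top Xq .$$

One might expect large scores, input-dependent queries and high-dimensional values to give more. The next result shows that they add nothing to the closed span.

**Theorem 1.** *For all $n,d,h\ge1$ and every space $\mathcal B$ above, $\mathcal S_h=\mathcal C_{2h}$.*

**Corollary 1.** *Let $\mathcal B=C(\Omega)$, where $\Omega\subset\mathbb R^d\times\mathbb R^{n\times d}$ has nonempty interior. Then*

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\dots\subsetneq\mathcal C_{\min(n,d)}=C(\Omega).$$

*In particular, $\mathcal S_h=C(\Omega)$ if and only if $2h\ge\min(n,d)$. Otherwise, no minor of $X$ of order $2h+1$ belongs to $\mathcal S_h$.*

Thus the factor two is exact. The obstruction applies to a single transformer block, and it persists for any number of parallel blocks with arbitrary weights.

### 3.2 Attention-only networks

Let $\mathcal A\subset\mathcal B$ be the closed span of all scalar softmax heads. It describes attention-only networks with arbitrarily many heads.

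**Proposition 1.** *We have $\mathcal A\subseteq\mathcal C_1$, with equality if $x_0$ is constant.*

Hence a ReLU network with a residual input and one convex head per neuron can approximate every attention-only softmax layer.

## 4 Exact approximation errors

In this section $\mathcal B=L^2$, the entries of $X$ are independent standard Gaussians, and $x_0$ is constant. Theorems 3 and 4 remain true for $\mathcal C_r$ and $\mathcal S_h$ if $x_0$ is random and independent of $X$.

### 4.1 The function spaces

We also consider the convex program in Theorem 3 of Ergen et al. (2022). On tokens with positional codes, its predictors are sums of functions

$$\mathbb 1[u^\top Xv\ge b]\,\big(\langle Z,X\rangle+z\big), \tag{2}$$

where the gates $(u,v,b)$ are fixed and $(Z,z)$ are trained. Let $\mathcal G$ be the closed span of all functions (2). Almost surely, an infinite i.i.d. sequence of gates from a law of full support already generates $\mathcal G$.

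Recall the Hermite decomposition $L^2=\bigoplus_k\mathcal H_k$. There is a linear isometry $I_k$ from the symmetric tensors in $(\mathbb R^{n\times d})^{\otimes k}$ onto $\mathcal H_k$, given by

$$I_k(U^{\otimes k})=H_k(\langle U,X\rangle)\qquad\text{for }\|U\|_F=1. \tag{3}$$

We view a symmetric tensor as an $n^k\times d^k$ matrix $T$. Symmetry then means that $\pi T=T\pi$ for every permutation $\pi\in S_k$ of the tensor factors.

For a partition $\lambda$ of $k$, let $\chi_\lambda$ be the corresponding irreducible character of $S_k$, of dimension $\dim\lambda$. The operators

$$\Pi_\lambda=\frac{\dim\lambda}{k!}\sum_{\pi\in S_k}\chi_\lambda(\pi)\,\pi$$

are mutually orthogonal projections that sum to the identity. Let $\mathcal H_\lambda$ be the space of all $I_k(\Pi_\lambda T)$ with $T$ symmetric. Then $L^2=\bigoplus_\lambda\mathcal H_\lambda$.

The next lemma builds each component from low-rank neurons, at a cost controlled by the nuclear norm.

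**Lemma 2.** *Let $|\lambda|=k\ge1$ and $\ell(\lambda)\le r$. There are constants $J,C$ and real numbers $\omega_1,\dots,\omega_J$, depending only on $\lambda$ and $r$, with the following property. For every $W$ there are random real matrices $U_1,\dots,U_J$ of rank at most $r$ such that $Y=\sum_l\omega_lU_l^{\otimes k}$ satisfies*

$$\mathbb EY=\Pi_\lambda W^{\otimes k},\qquad \mathbb E\|Y\|_F^2\le C\|W\|_*^{2k}.$$

**Theorem 2.** *We have*

$$\mathcal C_r=\bigoplus_{\ell(\lambda)\le r}\mathcal H_\lambda,\qquad \mathcal S_h=\bigoplus_{\ell(\lambda)\le 2h}\mathcal H_\lambda,\qquad \mathcal G=\bigoplus_{\lambda_1\ge|\lambda|-1}\mathcal H_\lambda .$$

*If $n,d\ge2$, then $\mathcal A=\mathcal C_1\subsetneq\mathcal G\subsetneq\mathcal C_2=\mathcal S_1$.*

Passing from ReLU neurons to the gated convex program therefore enlarges the function class. However, no number of gates reaches the class generated by one softmax head with an FCN.

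### 4.2 Dense neurons

Consider the target $f=\phi(\langle W,X\rangle)$, where $\|W\|_F=1$ and $\phi=\sum_k\hat\phi_kH_k$ has $\|\phi\|^2=\sum_k\hat\phi_k^2<\infty$. The squared singular values of $W$ form a probability vector $\theta$. Draw a word of $k$ independent letters from $\theta$, and let $L_k^\theta$ be the length of its longest strictly decreasing subsequence.

**Theorem 3.** *For all $n,d,r$ and $W$,*

$$\operatorname{dist}(f,\mathcal C_r)^2=\sum_k\hat\phi_k^2\,\mathbb P(L_k^\theta>r)\ \le\ \sum_k\hat\phi_k^2\,\mathbb P(L_k>r)=:\mathcal E_r(\phi). \tag{4}$$

*The same formula holds for $\mathcal S_h$ with $r=2h$. Along any sequence with $\|W\|_{\rm op}\to0$,*

$$\operatorname{dist}(f,\mathcal C_r)^2\to\mathcal E_r(\phi),\qquad \operatorname{dist}(f,\mathcal G)^2\to\sum_{k\ge3}\hat\phi_k^2\Big(1-\frac{1+(k-1)^2}{k!}\Big).$$

**Table 1.** Fraction of the squared norm of $H_k(\langle W,X\rangle)$ captured as $\|W\|_{\rm op}\to0$, for $k\ge1$.

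| Model | Fraction | $k=4$ |
|---|---|---|
| Attention-only softmax, any number of heads | $1/k!$ | $1/24$ |
| One convex head per block | $1/k!$ | $1/24$ |
| Gated convex program | $(1+(k-1)^2)/k!$ | $10/24$ |
| One softmax or two convex heads per block | $\binom{2k}{k}/(k+1)!$ | $14/24$ |
| $h$ softmax or $2h$ convex heads per block | $\mathbb P(L_k\le2h)$ | $1$ if $h\ge2$ |

Baik et al. (1999) proved that $\mathbb P(L_k\le2\sqrt k+tk^{1/6})\to F_{\rm TW}(t)$ for every $t$, where $F_{\rm TW}$ is the continuous GUE Tracy–Widom distribution function. This gives the following consequences.

**Corollary 2.**

*(i) If $h=\lfloor\sqrt k+\frac t2k^{1/6}\rfloor$, then $\mathcal E_{2h}(H_k)\to1-F_{\rm TW}(t)$ as $k\to\infty$.*

*(ii) Let $g$ range over all networks $\sum_ia_i\langle W_i,X\rangle_+$ with $\sum_i|a_i|\|W_i\|_F\le1$, in all dimensions $n,d$. Then, as $h\to\infty$,*

$$\sup_g\ \operatorname{dist}(g,\mathcal S_h)^2=\frac{1+o(1)}{3\sqrt2\,\pi^{3/2}}\;h^{-3}.$$

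Zero error on a degree-$k$ neuron with $\operatorname{rank}W\ge k$ requires $2h\ge k$. Any fixed accuracy requires only $(1+o(1))\sqrt k$ heads. Truncating $W$ to low rank cannot explain this, since the truncation retains a vanishing part of $W$ when $\|W\|_{\rm op}\to0$.

### 4.3 Networks of finite width

A **neuron** is a square-integrable block of the form $\sigma(\xi^\top x_0+\sum_j\eta_j^\top o_j)$, with its own heads and its own continuous activation $\sigma$. Let $e_m$ be the infimum of $\|f-g\|^2$ over sums $g$ of $m$ neurons. The next theorem holds both when each neuron reads $r$ convex heads and when each reads $h$ softmax heads, with $r=2h$.

**Theorem 4.** *Put $t_k=\mathbb P(L_k^\theta>r)$. For all integers $m\ge1$ and $K\ge0$,*

$$
\sum_k\hat\phi_k^2\max\big\{t_k,\ 1-m\,(r\|W\|_{\rm op}^2)^k\big\}\ \le\ e_m\ \le\ \sum_{k\le K}\hat\phi_k^2t_k+\sum_{k>K}\hat\phi_k^2+\frac{C_{K,r}\|\phi\|^2\|W\|_*^{2K}}{m}.
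$$

*In particular, let $W$ have rank $D$ and equal nonzero singular values. If $m=\lfloor D^\kappa\rfloor$ for a non-integer $\kappa>0$, then*

$$\lim_{D\to\infty}e_m=\sum_{k<\kappa}\hat\phi_k^2\,\mathbb P(L_k>r)+\sum_{k>\kappa}\hat\phi_k^2 .$$

The width determines which degrees can be reached, and the number of heads determines how much of each degree is captured. For these targets, the factor two persists at polynomial width.

## 5 Conclusion

For sums of one-layer blocks, making attention independent of the input costs exactly a factor of two in the number of heads. The error that remains on dense neurons is governed by longest decreasing subsequences.

These results concern expressive power and make no claim about training. The approximations use parallel blocks and unbounded weights, and Lemma 1 uses positional codes in the values. The lower bounds do not cover deeper transformers, rotary position encodings, or a nonlinear token encoder placed before attention. The exchange rate under a fixed weight-decay budget remains open.

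# Appendix

## A Proofs of the results in the main paper

### A.1 Proof of Lemma 1

Put $\alpha_0=1/2$, $\alpha_a=w_a/2$ for $a\ge1$, and $\beta_0=-\sum_{a\ge1}\beta_a$. Write $s_a=q^\top x_a$. In (1), use the scores $\tau s_a+\log\alpha_a$ and the values $2v^\top x_a+\beta_a/(\tau\alpha_a)$. Since $\sum_{a=0}^n\beta_a=0$,

$$
o_\tau=\frac{\sum_{a=0}^n2\alpha_ae^{\tau s_a}v^\top x_a+\sum_{a=0}^n\beta_a(e^{\tau s_a}-1)/\tau}{\sum_{a=0}^n\alpha_ae^{\tau s_a}}
\ \longrightarrow\ (v+\beta_0q)^\top x_0+w^\top Xv+\beta^\top Xq .
$$

Take $\xi=-(v+\beta_0q)$. ∎

### A.2 Proof of Theorem 1

By the Hahn–Banach theorem, it suffices to show that the two spaces have the same annihilator. A continuous functional on $\mathcal B$ is integration against a finite signed measure $\nu$. All exponential moments of $|\nu|$ are finite, by compact support or by Cauchy–Schwarz. Hence

$$\hat\nu(\xi,W)=\int e^{i\xi^\top x_0+i\langle W,X\rangle}\,d\nu$$

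extends to an entire function. Call $\nu$ **$r$-null** if $\hat\nu(\xi,W)=0$ for all real $\xi$ and all real $W$ of rank at most $r$.

**Lemma 3.** *Let $\Psi$ be a continuous vector-valued function of the input, of at most linear growth. The following are equivalent:*

1. *$\nu$ annihilates every function $(\eta^\top\Psi-b)_+$.*
2. *The image measure $\Psi_*\nu$ is zero.*
3. *$\nu$ annihilates every function $F\circ\Psi\in\mathcal B$.*

*Proof.* The second distributional derivative of $b\mapsto\int(\eta^\top\Psi-b)_+d\nu$ is the image of $\nu$ under $\eta^\top\Psi$. So the first condition makes the Fourier transform of $\Psi_*\nu$ vanish, which gives the second. The second gives the third for bounded $F$, and then for general $F$ by truncation and dominated convergence. The third contains the first. ∎

**Lemma 4.** *Let $\nu$ be $r$-null and let $Q:\mathbb R^d\to\mathbb R^{d\times r}$ be continuous. Then $\int\Phi(x_0,XQ(x_0))\,d\nu=0$ for every Borel $\Phi$ for which the integrand is $|\nu|$-integrable.*

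*Proof.* Disintegrate $\nu$ as $\nu_{x_0}(dX)\,\zeta(dx_0)$, where $\zeta$ is the $x_0$-marginal of $|\nu|$ and each signed measure $\nu_{x_0}$ has total variation at most one.

Fix $W$ of rank at most $r$. The complex measure $\hat\nu_{x_0}(W)\,\zeta(dx_0)$ has Fourier transform $\hat\nu(\cdot,W)=0$. Hence $\hat\nu_{x_0}(W)=0$ for $\zeta$-almost every $x_0$. Apply this to a countable dense set of such $W$ and use continuity in $W$. It follows that, outside a single null set of $x_0$, the function $\hat\nu_{x_0}$ vanishes on all matrices of rank at most $r$.

For these $x_0$ and every $M\in\mathbb R^{n\times r}$, we have $\langle M,XQ(x_0)\rangle=\langle MQ(x_0)^\top,X\rangle$, and $MQ(x_0)^\top$ has rank at most $r$. So the image of $\nu_{x_0}$ under $X\mapsto XQ(x_0)$ has zero Fourier transform and is zero. Integrating over $x_0$ proves the claim. ∎

We now identify the annihilators in three steps.

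*Step 1: $\nu$ annihilates $\mathcal C_r$ if and only if it is $r$-null.* By Lemma 3, $\nu$ annihilates $\mathcal C_r$ exactly when

$$\hat\nu\Big(\xi,\sum_{j=1}^rw_jv_j^\top\Big)=0 \tag{5}$$

for all $\xi$, all $v_j\in\mathbb R^d$ and all $w_j\in\Delta$. This holds if $\nu$ is $r$-null. Conversely, suppose (5) holds whenever the $w_j\in\Delta$ have positive entries. Rescaling the $v_j$ extends it to all $w_j$ in the open positive orthant. Analyticity extends it to all $w_j\in\mathbb R^n$, so $\nu$ is $r$-null.

*Step 2: a $2h$-null measure annihilates $\mathcal S_h$.* Let $\Psi=(x_0,o_1,\dots,o_h)$, with heads as in (1). Fix a frequency $(\xi,\eta_1,\dots,\eta_h)$. The scalar $\eta_j^\top o_j$ is a function of $x_0$ and the two vectors

$$X(A_jx_0+q_j)\qquad\text{and}\qquad XV_j^\top\eta_j .$$

Therefore $\exp(i\xi^\top x_0+i\sum_j\eta_j^\top o_j)$ has the form $\Phi(x_0,XQ(x_0))$, where $Q$ has $2h$ columns. Its integral is zero by Lemma 4. This holds at every frequency, although $Q$ changes with the frequency. Hence $\Psi_*\nu=0$, and Lemma 3 applies.

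*Step 3: a measure annihilating $\mathcal S_h$ is $2h$-null.* Let $W=\sum_{j=1}^{2h}w_jv_j^\top$, where the $w_j\in\Delta$ have positive entries. Group the terms in pairs and apply Lemma 1 to each pair. The real and imaginary parts of $e^{i\xi^\top x_0+i\langle W,X\rangle}$ are then pointwise limits of uniformly bounded blocks with $h$ softmax heads. Dominated convergence gives (5) with $r=2h$ for these $w_j$. As in Step 1, $\nu$ is $2h$-null. ∎

### A.3 Proof of Corollary 1

If $r\ge\min(n,d)$, an $r$-null measure is zero, so $\mathcal C_r=C(\Omega)$.

Otherwise, let $\delta(X)$ be a minor of order $r+1$. Choose a smooth $\psi$ with compact support in the interior of $\Omega$ and $\int\psi=1$. Let $\nu$ have density $\delta(\partial_X)\psi$. Then $\hat\nu(\xi,W)$ is a constant multiple of $\delta(W)\hat\psi(\xi,W)$, so $\nu$ is $r$-null. Integration by parts gives

$$\int\delta\,d\nu=\pm\,\delta(\partial_X)\delta(X)=\pm(r+1)!\ne0 .$$

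Thus $\delta\notin\mathcal C_r$. Since $\delta$ depends on only $r+1$ tokens, it belongs to $\mathcal C_{r+1}$. Theorem 1 gives the claims about $\mathcal S_h$. ∎

### A.4 Proof of Proposition 1

Let $\nu$ be $1$-null, and consider a scalar head with values $v^\top x_a+c_a$. Put

$$\Lambda_\tau=\log\sum_{a=0}^n\exp\big((Ax_0+q+\tau v)^\top x_a+u_a^\top x_0+b_a\big).$$

Then $o=\sum_ap_ac_a+\partial_\tau\Lambda_\tau|_{\tau=0}$. By Lemma 4 with $r=1$, both $\sum_ap_ac_a$ and every $\Lambda_\tau$ integrate to zero. The difference quotients of $\Lambda_\tau$ are bounded by $\max_a|v^\top x_a|$, so $\int o\,d\nu=0$. Hence $\mathcal A\subseteq\mathcal C_1$.

Now let $x_0$ be constant and let $\nu$ annihilate $\mathcal A$. For every $y\in(0,\infty)^n$ and every $q$, the function

$$p_0=\Big(1+\sum_{a=1}^ny_ae^{q^\top x_a}\Big)^{-1}$$

is a head. For a multi-index $\beta\in\mathbb N^n$,

$$\partial_y^\beta p_0=(-1)^{|\beta|}\,|\beta|!\;e^{\beta^\top Xq}\,p_0^{|\beta|+1}.$$

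Since $0<p_0\le1$, we may differentiate $\int p_0\,d\nu=0$ under the integral and let $y\to0$. This gives $\int e^{\beta^\top Xq}d\nu=0$. Replacing $q$ by $tq$ and differentiating at $t=0$ gives $\int(\beta^\top Xq)^kd\nu=0$ for all $k$. The left side is a polynomial in $\beta$ that vanishes on $\mathbb N^n$, so it vanishes on $\mathbb R^n$. Summing the exponential series shows that $\nu$ is $1$-null. ∎

### A.5 Standard facts

We use the following facts from Fulton and Harris (1991, Lectures 4 and 6) and Stanley (1999, Chapter 7). Here $s_\lambda$ is the Schur polynomial and $|\lambda|=k$.

**(F1) Schur–Weyl duality.** The projection $\Pi_\lambda$ vanishes on $E^{\otimes k}$ if $\ell(\lambda)>\dim E$. If $M$ has eigenvalues $\theta$, then $\operatorname{trace}(\Pi_\lambda M^{\otimes k})=\dim\lambda\cdot s_\lambda(\theta)$.

**(F2) Frobenius formula.** For $\rho\in\mathbb R^r$, put $P_\pi(\rho)=\prod_c\sum_j\rho_j^{|c|}$, where $c$ runs over the cycles of $\pi$. Then $P_\pi=\sum_{\ell(\lambda)\le r}\chi_\lambda(\pi)s_\lambda$. The polynomials $s_\lambda(\rho)$ with $\ell(\lambda)\le r$ are linearly independent.

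**(F3) Branching.** For $k\ge2$, the only irreducible representations of $S_k$ with a nonzero $S_{k-1}$-fixed vector are $(k)$ and $(k-1,1)$. Their dimensions are $1$ and $k-1$, and each has a one-dimensional fixed space.

**(F4) Robinson–Schensted–Knuth correspondence.** A word has a shape $\lambda$ that depends only on the relative order of its letters. The length of its longest strictly decreasing subsequence is $\ell(\lambda)$. The shape has law $\dim\lambda\cdot s_\lambda(\theta)$ for independent letters from $\theta$, and law $(\dim\lambda)^2/k!$ for a uniform permutation.

### A.6 Proof of Lemma 2

By the singular value decomposition, write $W=BR^\top$ with $\|B\|_F^2=\|R\|_F^2=\|W\|_*$. Let $g_j,g_j'$ for $j\le r$ be independent $N(0,I/2)$ vectors. Define

$$U(\rho,\tau)=\sum_{j=1}^r\rho_j\,B(g_j+\tau g_j')(g_j-\tau g_j')^\top R^\top .$$

For real $\rho$ and $\tau$, this is a real matrix of rank at most $r$.

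At $\tau=i$ it equals $BMR^\top$, where $M=\sum_j\rho_jz_jz_j^*$ and the $z_j=g_j+ig_j'$ are standard complex Gaussian vectors. Wick's formula pairs each of the $k$ unconjugated factors with a conjugated one, which gives $\mathbb EM^{\otimes k}=\sum_\pi P_\pi(\rho)\,\pi$. By (F2),

$$\mathbb E\,U(\rho,i)^{\otimes k}=\sum_{|\lambda'|=k,\ \ell(\lambda')\le r}\frac{k!}{\dim\lambda'}\,s_{\lambda'}(\rho)\,\Pi_{\lambda'}W^{\otimes k}. \tag{6}$$

Since these Schur polynomials are linearly independent, some finite real combination of (6) over real points $\rho$ equals $\Pi_\lambda W^{\otimes k}$. The points and coefficients depend only on $\lambda$ and $r$.

Next, $U(\rho,\tau)^{\otimes k}$ is a polynomial in $\tau$ of degree at most $2k$. By Lagrange interpolation, its value at $i$ is a fixed complex combination of its values at $0,1,\dots,2k$. Substituting this and taking real parts gives the required $Y$.

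Finally, Gaussian moments satisfy $\mathbb E\|Bg_j\|^{2p}\le C_p\|B\|_F^{2p}$, and likewise for $R$ and $g_j'$. By Cauchy–Schwarz, each of the finitely many pairs $(\rho,\tau)$ used satisfies

$$\mathbb E\|U(\rho,\tau)\|_F^{2k}\le C'\|B\|_F^{2k}\|R\|_F^{2k}=C'\|W\|_*^{2k}.$$

The bound on $\mathbb E\|Y\|_F^2$ follows. ∎

### A.7 Proof of Theorem 2

We first record a property that will be used again in A.10.

**Lemma 5.** *Suppose $g\in L^2$ is a function of $PX$ with $P\in\mathbb R^{r\times n}$, or a function of $XQ$ with $Q\in\mathbb R^{d\times r}$. Then its degree-$k$ tensor $T$ has matrix rank at most $r^k$, and $\Pi_\lambda T=0$ whenever $\ell(\lambda)>r$.*

*Proof.* The Hermite expansion of a function of an orthogonal projection of $X$ involves only coordinates in the range of that projection. In the first case, the columns of $T$ therefore lie in $E^{\otimes k}$, where $E$ is the row space of $P$. In the second case, the rows of $T$ lie in $E^{\otimes k}$, where $E$ is the column space of $Q$. Both claims follow from $\dim E\le r$, (F1) and $\Pi_\lambda T=T\Pi_\lambda$. ∎

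*The spaces $\mathcal C_r$ and $\mathcal S_h$.* Lemma 5 gives $\mathcal C_r\subseteq\bigoplus_{\ell(\lambda)\le r}\mathcal H_\lambda$.

Conversely, if $\operatorname{rank}U\le r$, then $I_k(U^{\otimes k})$ is a function of some $XQ$ with $r$ columns. It lies in $\mathcal C_r$ by Lemma 4 and Step 1 of A.2. The finite-dimensional space $\mathcal C_r\cap\mathcal H_k$ is closed under expectations. Lemma 2 therefore gives $I_k(\Pi_\lambda W^{\otimes k})\in\mathcal C_r$ for all $W$ whenever $\ell(\lambda)\le r$. The tensors $W^{\otimes k}$ span all symmetric tensors, so $\mathcal H_\lambda\subseteq\mathcal C_r$. Theorem 1 gives the formula for $\mathcal S_h$.

*The space $\mathcal G$.* Let $U=uv^\top$ have unit norm, and write $t=\langle U,X\rangle$. If $Z'\perp U$, then $\langle Z',X\rangle$ is independent of $t$. Step functions are dense in the Gaussian $L^2$ space on the line. So, as $b,Z,z$ vary, the functions (2) have the same closed span as the functions $H_k(t)$ and $H_{k-1}(t)\langle Z',X\rangle$ with $Z'\perp U$.

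Differentiating (3) in the direction $Z'$ gives

$$H_{k-1}(t)\langle Z',X\rangle=\sqrt k\;I_k\big(\operatorname{Sym}(U^{\otimes(k-1)}\otimes Z')\big),\qquad \operatorname{Sym}T=\frac1{k!}\sum_\pi\pi T\pi^{-1}.$$

Hence $\mathcal G$ contains $\mathcal H_0$ and $\mathcal H_1$, and is the direct sum of its parts of each degree. For $k\ge2$, its degree-$k$ tensors are spanned by

$$\operatorname{Sym}\big((uv^\top)^{\otimes(k-1)}\otimes Z\big),\qquad u,v,Z\text{ arbitrary}. \tag{7}$$

In each summand of (7), every column is fixed by a conjugate of $S_{k-1}$. By (F3), only the shapes $(k)$ and $(k-1,1)$ occur.

Conversely, by Lemma 2 with $r=1$, the span of (7) contains $\Pi_{(k)}W^{\otimes k}$. By the same lemma in degree $k-1$, it also contains

$$
\operatorname{Sym}\big((\Pi_{(k-1)}W^{\otimes(k-1)})\otimes W\big)
=\frac1{k!}\sum_\pi\pi\,\Pi_{(k-1)}\pi^{-1}\,W^{\otimes k}
=\Big(\Pi_{(k)}+\frac{1}{k-1}\Pi_{(k-1,1)}\Big)W^{\otimes k}.
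$$

For the last equality, note that $\Pi_{(k-1)}$ is the projection onto the $S_{k-1}$-fixed vectors. By Schur's lemma its average over conjugates is a scalar on each irreducible representation, and taking traces with (F3) gives the scalars. Thus $\mathcal G$ contains both $\mathcal H_{(k)}$ and $\mathcal H_{(k-1,1)}$.

The function (2) is $L^2$-continuous in $(u,v,b)$ when $u,v\ne0$. So any dense set of gates generates $\mathcal G$, which justifies the statement about random gates in Section 4.1.

*Strictness.* If $n,d\ge2$, apply (F1) to $WW^\top$ with $\operatorname{rank}W=2$. This shows that $\mathcal H_{(1,1)}$ and $\mathcal H_{(2,2)}$ are nonzero. The first separates $\mathcal G$ from $\mathcal C_1$, and the second separates $\mathcal C_2$ from $\mathcal G$. The equality $\mathcal A=\mathcal C_1$ is Proposition 1. ∎

### A.8 Proof of Theorem 3

The degree-$k$ tensor of $f$ is $\hat\phi_kW^{\otimes k}$. By (F1),

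$$\|\Pi_\lambda W^{\otimes k}\|_F^2=\operatorname{trace}\big(\Pi_\lambda(WW^\top)^{\otimes k}\big)=\dim\lambda\cdot s_\lambda(\theta).$$

By (F4), this is the probability that the random word has shape $\lambda$. Summing over $\ell(\lambda)>r$ and using Theorem 2 gives the equality in (4).

Now break ties between equal letters using independent continuous labels. The result is a uniform permutation. Every strictly decreasing subsequence of the word remains decreasing, so $L_k^\theta\le L_k$ in this coupling. This gives the inequality in (4).

The word and the permutation have the same shape unless there is a tie. The probability of a tie is at most $\binom k2\sum_i\theta_i^2\le\binom k2\|W\|_{\rm op}^2$. Dominated convergence in $k$ now gives both limits. For $\mathcal G$ we use that the shapes $(k)$ and $(k-1,1)$ have total probability $(1+(k-1)^2)/k!$ under a uniform permutation.

Finally, suppose $x_0$ is random and independent of $X$. Conditioning a convex network on $x_0$ gives the same lower bound on its error, and networks that ignore $x_0$ give the same upper bound. Theorem 1 transfers the result to $\mathcal S_h$. ∎

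### A.9 Proof of Corollary 2

Part (i) follows from $\mathcal E_{2h}(H_k)=\mathbb P(L_k>2h)$, the theorem of Baik et al., and the continuity of $F_{\rm TW}$.

For (ii), distance to a subspace is a seminorm. By Theorem 3, the supremum therefore equals $\mathcal E_r(\phi)$ with $\phi(t)=t_+$ and $r=2h$. Integrating by parts twice shows that $\hat\phi_k=0$ for odd $k\ge3$, and that for even $k\ge2$,

$$\hat\phi_k^2=\frac{2^{-k}\binom{k}{k/2}}{2\pi(k-1)^2}\sim\frac{k^{-5/2}}{\sqrt2\,\pi^{3/2}}.$$

Consequently,

$$\sum_{k>N}\hat\phi_k^2\sim\frac{N^{-3/2}}{3\sqrt2\,\pi^{3/2}}. \tag{8}$$

Fix a small $\varepsilon>0$. The probability $\mathbb P(L_k>r)$ is nondecreasing in $k$, and $L_k/\sqrt k\to2$ in probability. We split the sum defining $\mathcal E_r(\phi)$ into four ranges.

- For $k\le r^2/(2e^2)$, a union bound gives $\mathbb P(L_k>r)\le\binom kr/r!\le(e^2k/r^2)^r\le2^{-r}$. The contribution is $o(r^{-3})$.
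- For $r^2/(2e^2)<k\le(1-\varepsilon)r^2/4$, the probability tends to zero uniformly. The total weight is $O(r^{-3})$ by (8), so the contribution is $o(r^{-3})$.
- For $|k-r^2/4|<\varepsilon r^2/4$, the total weight is $(O(\varepsilon)+o(1))\,r^{-3}$.
- For $k\ge(1+\varepsilon)r^2/4$, the probability tends to one uniformly.

Letting $r\to\infty$ and then $\varepsilon\to0$ shows that $\mathcal E_r(\phi)$ is asymptotic to (8) with $N=r^2/4=h^2$. ∎

### A.10 Proof of Theorem 4

*Lower bound.* Fix $x_0$. A convex neuron is a function of $PX$, where $P$ has $r$ rows. As in Step 2 of A.2, a softmax neuron is a function of $XQ$, where $Q$ has $r=2h$ columns.

Let $T$ be the degree-$k$ tensor of a sum of $m$ neurons. By Lemma 5, $\Pi_\lambda T=0$ whenever $\ell(\lambda)>r$. Hence

$$\|\hat\phi_kW^{\otimes k}-T\|_F^2\ge\hat\phi_k^2t_k.$$

Lemma 5 also gives $\operatorname{rank}T\le mr^k$. The squared singular values of $W^{\otimes k}$ sum to one, and each is at most $\|W\|_{\rm op}^{2k}$. By the Eckart–Young theorem,

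$$\|\hat\phi_kW^{\otimes k}-T\|_F^2\ge\hat\phi_k^2\big(1-mr^k\|W\|_{\rm op}^{2k}\big).$$

Take the larger of the two bounds, sum over $k$, and average over $x_0$.

*Upper bound for convex heads.* For each $1\le k\le K$ and each partition $\lambda$ of $k$ with $\ell(\lambda)\le r$, average $N$ independent copies of the tensor $Y$ from Lemma 2. Multiply by $\hat\phi_k$, apply $I_k$, and sum over $k$ and $\lambda$, using independent copies throughout. Add the constant $\hat\phi_0$.

The mean of this random function is the projection of $f$ onto the part of $\mathcal C_r$ of degree at most $K$. Since $\|W\|_*\ge1$, its expected squared error is at most

$$\sum_{k\le K}\hat\phi_k^2t_k+\sum_{k>K}\hat\phi_k^2+\frac{C'_{K,r}\|\phi\|^2\|W\|_*^{2K}}N .$$

Fix a realization with at most this error. It is a linear combination of $O_{K,r}(N)$ functions $I_k(U^{\otimes k})$, where $U=\sum_{j\le r}a_jv_j^\top$ is real.

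It remains to meet the simplex constraints. Put $U_s=\sum_j(a_j+s\mathbf 1)v_j^\top$. The tensor $U_s^{\otimes k}$ is a polynomial in $s$ of degree at most $k$. So $U^{\otimes k}$ is a linear combination of its values at any $k+1$ distinct points $s$. Choose these points so large that all $a_j+s\mathbf 1$ have positive entries. After normalizing these vectors, each multiple of $I_k(U_s^{\otimes k})$ is a neuron with $r$ convex heads and a polynomial activation.

The network has at most $C''_{K,r}N$ neurons, and we take $N=\lfloor m/C''_{K,r}\rfloor$. If this is zero, the zero function satisfies the stated bound for a large enough $C_{K,r}$.

*Upper bound for softmax heads.* Start from the convex network just constructed, with $r=2h$. Replace each polynomial activation by a bounded continuous truncation, which changes the network arbitrarily little in $L^2$. In each neuron, replace every pair of convex heads by one softmax head from Lemma 1. By bounded convergence, the resulting network converges in $L^2$ to the truncated network as $\tau\to0$. The number of neurons is unchanged.

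*The limit.* For the stated $W$, we have $\|W\|_{\rm op}^2=1/D$ and $\|W\|_*^2=D$, and $t_k\to\mathbb P(L_k>r)$ by A.8. Take $K=\lfloor\kappa\rfloor$. Then $D^K/m\to0$, while $m(r/D)^k\to0$ for every $k>\kappa$. By dominated convergence, the two bounds have the stated common limit. ∎
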